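# Abstraction refinement for 2-ASP(Q) with weak constraints: Resolution lower bounds and a sharp threshold on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuteri, Mazzotta and Ricca optimize 2-ASP$^w$(Q) programs with an algorithm that raises a lower bound by abstraction refinement. We study how far this method can get on a natural random problem when its oracle reasons by resolution. The problem is a case of Minmax Clique: color the vertices of $G(n,p)$, for constant $p$, with a fixed number of colors so as to minimize the largest monochromatic clique. With high probability, on the direct encoding, the algorithm needs $\exp(n^{\Omega(1)})$ resolution steps to raise its bound above zero, whatever moves and countermoves it selects. We then allow refinements that forbid arbitrary monochromatic cliques. For two colors, polynomially many refinements and steps certify a fraction $1/2-\varepsilon$ of the optimum, whereas a fraction $1/2+\varepsilon$ requires $n^{\Omega(\log n)}$ refinements or $\exp(n^{\Omega(1)})$ steps. The same alternative holds for refuting Clique Coloring with any fixed number $q\ge3$ of colors. No complexity-theoretic assumption is used.

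## 1 Introduction

Answer Set Programming (ASP) describes the solutions of a search problem as the stable models of a logic program. Its extension with quantifiers, ASP(Q), reaches every level of the Polynomial Hierarchy (Amendola et al. 2019). Weak constraints add optimization, both inside the quantified subprograms and among the resulting solutions (Mazzotta et al. 2024).

For the two-quantifier fragment 2-ASP$^w$(Q), Cuteri et al. (2026b) settled the worst-case complexity and gave algorithms based on Counterexample-Guided Abstraction Refinement (CEGAR). The best of these in their experiments is a lower-bound improving strategy, which raises its bound by accumulating countermoves. Their benchmarks include Minmax Clique, and their scalability study uses Clique Coloring on Erdős–Rényi graphs of constant density.

Worst-case completeness says little about such inputs. It leaves open whether better moves, better countermoves or more general refinements could make the method scale on random graphs.

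We answer this question for oracles based on resolution, the proof system underlying conflict-driven solvers, and for refinements that forbid monochromatic cliques. Our instances ask for a $q$-coloring of $G(n,p)$ whose largest monochromatic clique is as small as possible, with $p$ and $q$ fixed. The following hold with high probability.

- On the direct encoding, the published algorithm cannot raise its bound above zero in fewer than $\exp(n^{\Omega(1)})$ steps (Theorem 4).
- For $q=2$, shrinking countermoves to suitable smaller cliques gives polynomial certificates for almost half of the optimum. No choice of cliques gives polynomial certificates for a constant fraction above one half (Theorem 3).
- For $q\ge3$, refuting Clique Coloring takes $n^{\Omega(\log n)}$ refinements or $\exp(n^{\Omega(1)})$ steps (Theorem 5).

Resolution lower bounds for coloring usually rely on small subgraphs being sparse, which fails at constant density. The main technical contribution is a substitute for sparsity. We trim each clique slightly, once and for all, so that in every small vertex set a constant fraction of the vertices remain recolorable with respect to the trimmed cliques.

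## 2 Background

### 2.1 ASP with Two Quantifiers

**Programs and games.** We consider programs $\exists^{st}P_1\forall^{st}P_2:C:C^\omega$. Here $P_1$ and $P_2$ may contain local weak constraints, $C$ is a stratified program with constraints, and $C^\omega$ contains the global weak constraints. A *move* is an optimal answer set $M_1$ of $P_1$. A *countermove* to $M_1$ is an optimal answer set of $P_2$, evaluated with $M_1$ fixed, that violates $C$; only the atoms defined in $P_2$ are kept. A move without a countermove is a *quantified answer set*. The task is to find one of least cost under $C^\omega$.

**Refinement.** Lower-bound improving (Cuteri et al. 2026b, Section 5) maintains an *abstraction*. It consists of $P_1$, the constraints $C^\omega$ at the lowest priority, and a refinement program for each countermove found so far. An oracle computes an optimal answer set of the abstraction, and this gives the next move.

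We need two features of the refinement for a countermove $CE$ (their Definitions 4 and 8).

1. Its first block evaluates the reduct of $P_2$ with respect to $CE$. It derives an atom $\mathit{fail}_{CE}$ exactly when $CE$ is not an answer set under the current move, and it contains the rule $\mathit{as}_{CE}\leftarrow{\sim}\mathit{fail}_{CE}$.
2. All its other rules and weak constraints have $\mathit{as}_{CE}$ in the body.

### 2.2 Random Graphs

Fix $p\in(0,1)$ and an integer $q\ge2$, and let $G=G(n,p)$. We write $\log$ for the logarithm to base $1/p$, and put $L=\log n$, so that $p^L=1/n$. "With high probability" (w.h.p.) refers to $n\to\infty$.

A *coloring* is any map from the vertices to $\{1,\dots,q\}$. Let $\mathrm{opt}_q(G)$ be the minimum, over all colorings, of the size of a largest monochromatic clique.

We use two classical facts, each holding w.h.p.

- **(F1)** Every clique has at most $2L$ vertices. This is the first-moment bound.
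- **(F2)** For fixed $\eta>0$, every set of at least $n/(\ln n)^2$ vertices contains a clique with at least $(2-\eta)L$ vertices (Bollobás 1988).

Consequently $\mathrm{opt}_q(G)=(2-o(1))L$.

## 3 Complexity Results for Clique Refinements

We first isolate what an abstraction learns. For a clique $K$ and a color $c$, the *nogood* of $(K,c)$ is the clause
$$\bigvee_{v\in K}\neg\,\mathit{col}(v,c).$$

**Definition 1 (Certificate).** Let $S$ be a set of pairs $(K,c)$, with $K$ a clique of $G$. A *refutation of $S$* is a sequence of clauses over the atoms $\mathit{col}(v,c)$ that ends with the empty clause. Each clause must hold in every coloring, contain the nogood of a member of $S$, or follow logically from two earlier clauses. A *$k$-certificate* is a set $S$ whose cliques all have at least $k$ vertices, together with a refutation of $S$.

Intuitively, a $k$-certificate proves $\mathrm{opt}_q(G)\ge k$. The size of $S$ counts refinements, and the length of the refutation measures the work of the oracle. Resolution refutations are a special case, and no restriction is placed on how $S$ is found.

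**Example 1.** Let $G$ be a triangle and $q=2$. Its three edges, each taken with both colors, give six jointly unsatisfiable nogoods. Any refutation of them yields a $2$-certificate.

**Theorem 1 (Upper bound).** *Fix $p$, $q\ge2$ and $\zeta>0$. W.h.p., for every integer $k\ge1$ with $qk\le(2-\zeta)L$, there is a $k$-certificate with $n^{O(1)}$ nogoods and a resolution refutation of length $n^{O(1)}$.*

*Proof.* By (F2), $G$ has a clique $Q$ with $qk$ vertices. Let $S$ contain all pairs $(K,c)$ with $K\subseteq Q$ and $|K|=k$. Then $|S|\le q2^{2L}=n^{O(1)}$, and every coloring of $Q$ violates a nogood. Add the clauses giving each vertex of $Q$ exactly one color. The result is an unsatisfiable formula in at most $2qL$ variables, so it has a resolution refutation of length $2^{O(L)}=n^{O(1)}$. ∎

**Theorem 2 (Lower bound).** *Fix $p$, $q\ge2$ and $\zeta>0$. Let the integer $k=k(n)$ satisfy*
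$$k\ge(1-o(1))L\qquad\text{and}\qquad qk\ge(2+\zeta)L.$$
*There is $\beta>0$ such that, w.h.p., every $k$-certificate has more than $n^{\beta L}$ nogoods or a refutation of length at least $\exp(n^\beta)$.*

*Proof (Sketch).* Call a vertex of a set $Y$ blocked if it lies in $q$ forbidden cliques of $Y$ that are otherwise disjoint. A vertex that is not blocked can always be given a safe color. If almost all vertices of $Y$ were blocked, their cliques would supply about $qk|Y|/2>L|Y|$ edges. A random graph contains no such configuration, provided that these edges have a short description.

In general they have none. For $p>1/2$, a typical vertex is adjacent to more than half of a given maximum clique, and so lies in many cliques of size above $L$. We therefore group overlapping near-cliques into clusters, show that each cluster is concentrated on $O(L)$ vertices, and trim every clique to its cluster. When $|Y|\le n^\alpha$ for a small constant $\alpha$, almost all the edges supplied by trimmed cliques do have a short description. Hence every refutation contains a clause mentioning $\Omega(n^\alpha)$ vertices, and a random restriction turns this into a bound on length. The full proof is in Appendix B. ∎

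**Theorem 3 (Threshold).** *Fix $p$ and $\varepsilon\in(0,1/2)$, and let $q=2$. The following hold w.h.p.*

1. *For $1\le k\le(1/2-\varepsilon)\,\mathrm{opt}_2(G)$, there is a $k$-certificate of polynomial size.*
2. *For $k\ge(1/2+\varepsilon)\,\mathrm{opt}_2(G)$, every $k$-certificate has $n^{\Omega(\log n)}$ nogoods or a refutation of length $\exp(n^{\Omega(1)})$.*

*Proof.* Recall that $\mathrm{opt}_2(G)=(2-o(1))L$. The first claim follows from Theorem 1. In the second, the certificate is also a $\lceil(1+\varepsilon)L\rceil$-certificate, so Theorem 2 applies. ∎

## 4 Consequences for Solving 2-ASP$^w$(Q) via CEGAR

### 4.1 Lower-bound improving

In Minmax Clique, the vertices of a graph are partitioned into sets $A_{i,j}$. One selects a set for each $i$ so as to minimize the clique number of the union. Computing $\mathrm{opt}_q(G)$ is the instance formed by $q$ disjoint copies of $G$, where $A_{v,c}$ contains only the $c$-th copy of $v$.

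**Definition 2 (Direct encoding).** Write $\{a_1;\dots;a_m\}=1$ for the $m$ rules that derive each $a_i$ from the default negation of all the others. The program $\Pi_q(G)$ has the following components, instantiated over all vertices, all colors and all $0\le t\le n$:

$$
\begin{array}{ll}
P_1: & \{\mathit{col}(v,1);\dots;\mathit{col}(v,q)\}=1\qquad \{\mathit{bnd}(0);\dots;\mathit{bnd}(n)\}=1\\[3pt]
P_2: & \{\mathit{pick}(1);\dots;\mathit{pick}(q)\}=1\qquad \{\mathit{in}(v);\mathit{out}(v)\}=1\\
& \leftarrow \mathit{in}(v),\ \mathit{pick}(c),\ {\sim}\mathit{col}(v,c)\\
& \leftarrow \mathit{in}(u),\ \mathit{in}(v)\qquad\text{for distinct non-adjacent }u,v\\
& \leftarrow^\omega \mathit{out}(v)\ [1@1,v]\\[3pt]
C: & \leftarrow \mathit{bnd}(t),\ \#\mathit{count}\{v:\mathit{in}(v)\}>t\\[3pt]
C^\omega: & \leftarrow^\omega \mathit{bnd}(t)\ [t@1]
\end{array}
$$

A move is a coloring together with a bound $t$. A countermove is a pair $(K,c)$, where $K$ is a largest monochromatic clique, $c$ is its color, and $|K|>t$. The optimal cost is $\mathrm{opt}_q(G)$.

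**Definition 3 (Zero query).** For a set $S$ of countermoves, take the corresponding abstraction, require $\mathit{bnd}(0)$, and make the weak constraints of the refinements hard. The *zero query* $Z(S)$ is the clausal completion of this program, with auxiliary variables for rule bodies and aggregates (cf. Gebser et al. 2012).

The abstraction has no positive recursion. Hence, while $Z(S)$ is satisfiable, it has an answer set of cost zero at every level, and the next move has $t=0$. To propose any positive bound, the oracle must establish that $Z(S)$ is unsatisfiable.

**Theorem 4 (The bound stays at zero).** *Fix $p$ and $q\ge2$. There is $\beta>0$ such that, w.h.p., for every set $S$ of countermoves of $\Pi_q(G)$, every resolution refutation of $Z(S)$ has length at least $\exp(n^\beta)$.*

*Proof.* Take $\beta$ from Theorem 2 for $k=\lceil3L/2\rceil$, and let $\eta=\min(\beta/3,1/4)$. Countermoves are optimal for the local weak constraints, so by (F2) their cliques have at least $(2-\eta)L\ge k$ vertices. The expected number of cliques with size between $(2-\eta)L$ and $2L$ is at most
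$$\sum_j n^jp^{\binom j2}\le2L\,n^{\eta L+1}.$$
By Markov's inequality and (F1), w.h.p. there are at most $n^{\beta L}$ countermoves altogether.

It remains to turn a resolution refutation of $Z(S)$ into a refutation of $S$ of no greater length. We substitute for the variables as follows.

- Set $\mathit{bnd}(0)$ to true and the other bound atoms to false.
- For each $CE=(K,c)$ in $S$, set $\mathit{fail}_{CE}$ to true and $\mathit{as}_{CE}$ to false. Give the other new atoms of its first block the values determined by $CE$. Set all remaining atoms of the refinements to false.
- Replace the variable for the body of the rule defining $\mathit{col}(v,c)$ by $\mathit{col}(v,c)$.
- The only bodies for $\mathit{fail}_{CE}$ not yet falsified reduce to ${\sim}\mathit{col}(v,c)$ with $v\in K$. Replace their variables by these literals.
- All other bodies and aggregates are now constant. Give their auxiliary variables the corresponding values.

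The clause stating that $\mathit{fail}_{CE}$ has a true body becomes the nogood of $(K,c)$. Every other clause of $Z(S)$ becomes true in all colorings. Substitution preserves logical consequence, so we obtain a refutation of $S$, and Theorem 2 applies. ∎

Theorem 1 suggests an improvement. Given its clique $Q$, answer every move with $t<k$ by a monochromatic $k$-subset of $Q$, and impose the corresponding nogood for all bounds below $k$. The bound then reaches $k$ after polynomially many refinements. This count does not include the cost of finding $Q$. For two colors, Theorem 3 shows that no other selection of cliques certifies an asymptotically larger bound at polynomial size.

### 4.2 Clique Coloring

Clique Coloring asks for a coloring in which no inclusion-maximal clique is monochromatic. For fixed $p$ and $q$, w.h.p. there is none (Alon and Krivelevich 2018, Theorem 1.1 and Section 4). Here a counterexample is a maximal clique together with a color.

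**Theorem 5 (Clique Coloring).** *Fix $p$ and $q\ge3$. There is $\beta>0$ such that the following holds w.h.p. If $S$ consists of at most $n^{\beta L}$ pairs $(K,c)$ with $K$ a maximal clique, then every refutation of $S$ has length at least $\exp(n^\beta)$.*

*Proof.* Let $k=\lceil L-3\log L\rceil$. The probability that some set of fewer than $k$ vertices has no common neighbor is at most
$$n^k(1-p^{k-1})^{n-k}\le\exp\bigl(O(L^2)-L^3/2\bigr)=o(1).$$
Thus w.h.p. every maximal clique has at least $k$ vertices. Since $qk\ge5L/2$ for large $n$, Theorem 2 applies. ∎

## 5 Related Work

CEGAR was developed for QBF by Janota et al. (2016), and carried over to 2-ASP(Q) and then to weak constraints by Cuteri et al. (2026a; 2026b). Proof-theoretic limits of QBF solving have been studied on crafted formulas (Janota and Marques-Silva 2015; Böhm and Beyersdorff 2026) and on random formulas designed to need many universal responses (Beyersdorff et al. 2019). In Theorem 4, by contrast, the number of countermoves is at most quasi-polynomial, and the exponential cost lies in reasoning about them.

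The closest lower bound is that of Beame et al. (2005) for proper colorings of sparse random graphs, extended to polynomial calculus by Conneryd et al. (2023). Our final step follows the former: it measures a clause by the size of a subgraph implying it, within the width method of Ben-Sasson and Wigderson (2001). We combine this with random restrictions in the style of Beame and Pitassi (1996). The new part is the trimming argument that replaces local sparsity.

For dense random graphs, Lauria et al. (2017), Atserias et al. (2021) and de Rezende et al. (2026) bound the length of proofs that a large clique does not exist. Our certificates prove that a clique exists under every coloring, and we know of no earlier lower bound for them on these graphs.

Three further ideas are borrowed. The minimum-degree argument behind blocked vertices is classical in vertex-Ramsey theory (see Kurek and Ruciński 1994). Our clusters are inspired by the barrier at clique size $L$ identified by Jerrum (1992). Lemma 5 is a standard spectral form of weak regularity (cf. Frieze and Kannan 1999).

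## 6 Conclusion

We have bounded what abstraction refinement can achieve with a resolution oracle on a random family of Minmax Clique instances. On the direct encoding, the published lower-bound improving algorithm needs exponentially many steps before its first improvement. With arbitrary clique nogoods and two colors, polynomial certificates reach asymptotically half of the optimum and no more.

The results are asymptotic, and they do not cover oracles or refinements that reason beyond resolution over clique nogoods. Two cases remain open. For $q\ge3$, the limit of polynomial certificates lies between $1/q$ and $1/2$ of the optimum. Clique Coloring with two colors falls exactly on the threshold of Theorem 3, and our proof does not decide it.

## Appendix A Extended Preliminaries

### A.1 Descriptions

A *decoder* is a fixed map, independent of $G$, that takes $n$, $s$ and a binary word and returns a graph on $\{1,\dots,s\}$. A word of $\ell$ bits has *cost* $\ell\log2$. It *describes* a graph $\Gamma$ on a vertex set $Y$ if it decodes to $\Gamma$ under some numbering of $Y$. We write $e(\Gamma)$ for the number of edges of $\Gamma$.

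**Lemma 1.** *For each decoder, w.h.p. every subgraph $\Gamma$ of $G$ with vertex set $Y$ and a description of cost $d$ satisfies $e(\Gamma)\le L(|Y|+5)+d$.*

*Proof.* For given $s=|Y|$ and $\ell$, the expected number of violations is at most $n^s2^\ell p^{L(s+5)+\ell\log2}=n^{-5}$. Violations are possible only for $s\le n$ and $\ell=O(n^2)$. ∎

We use three decoders, specified in the proofs of Lemma 2, Lemma 7 and Proposition 1. From now on we assume that $G$ satisfies (F1) and Lemma 1 for these decoders, and that $n$ is large in terms of all constants. No other property of $G$ is needed.

For nonempty $Y$, put $\lambda(Y)=\log(2|Y|)$. A symbol naming a vertex of $Y$ or a separator costs at most $\lambda(Y)$. By (F1), listing a clique contained in $Y$ costs at most $3L\lambda(Y)$.

### A.2 Shadows

**Definition 4 (Shadow).** Let $0<\delta<1$. Start from the edgeless graph on $Y$. While some clique of $G[Y]$ has at least $\delta^2L^2$ edges not yet present, add all its edges. The resulting graph $\Gamma$ is a *$\delta$-shadow* of $Y$, and the cliques used are its *generators*. We write $\Gamma[z]$ for the closed neighborhood of $z$ in $\Gamma$. We call $\delta$ *admissible* for $Y$ if $|Y|\ge10$ and $6\lambda(Y)\le\delta^2L$.

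**Lemma 2.** *Let $\Gamma$ be a $\delta$-shadow of $Y$ with $m$ generators.*

*(a) In every clique $K\subseteq Y$, all but at most $2\delta L$ vertices $z$ satisfy $|K\setminus\Gamma[z]|\le\delta L$.*

*(b) If $\delta$ is admissible for $Y$, then $m\delta^2L^2\le e(\Gamma)\le3L|Y|$.*

*Proof.* Fewer than $\delta^2L^2$ edges of $K$ are missing from $\Gamma$, which gives (a). The first inequality of (b) holds by construction. For the second, describe $\Gamma$ by listing its generators. The cost is at most $3Lm\lambda(Y)\le m\delta^2L^2/2\le e(\Gamma)/2$. Lemma 1 then gives $e(\Gamma)\le2L(|Y|+5)\le3L|Y|$. ∎

## Appendix B Full Proof of the Lower Bound

### B.1 Covering cliques by small sets

Put $\|Y\|=\max(1,|Y|/L)$.

**Definition 5 (Cover).** A *$\gamma$-cover* of $Y$ is a finite indexed family of sets $W\subseteq Y$ with positive weights $w(W)$, subject to one condition: for every clique $K\subseteq Y$, the members with $|K\setminus W|\le\gamma L$ have total weight at least $1$. Its *volume* is $\sum_Ww(W)\|W\|$.

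Covers compose. Replace each member $W$ of a $\gamma$-cover by a $\gamma'$-cover of $W$, multiplying the weights. Applying the latter to $K\cap W$ shows that the result is a $(\gamma+\gamma')$-cover.

**Lemma 3 (Splitting).** *Let $\Gamma$ be a $\delta$-shadow of $Y$, with $\delta$ admissible, and let $D\ge1$. Put $H=\{z\in Y:|\Gamma[z]|>DL\}$. Then $|H|\le7|Y|/D$. Moreover, the set $H$ with weight $1$ and the sets $\Gamma[z]$ for $z\in Y\setminus H$, each with weight $1/(\delta L)$, form a $3\delta$-cover of volume at most $9\|Y\|/\delta$.*

*Proof.* Lemma 2(b) gives $\sum_z|\Gamma[z]|\le7L|Y|$. This bounds $|H|$, and it bounds the volume by $\|Y\|+8|Y|/(\delta L)$.

If a clique $K$ has at most $3\delta L$ vertices outside $H$, then $H$ supplies the required weight. Otherwise, by Lemma 2(a), more than $\delta L$ vertices $z\in K\setminus H$ satisfy $|K\setminus\Gamma[z]|\le\delta L$. ∎

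Define $y_j=7\cdot2^{2^j}$, so that $7y_j/y_{j-1}=y_{j-1}$.

**Lemma 4.** *For every $\gamma\in(0,1)$ there are constants $\alpha_0>0$ and $y\ge1$ with the following property. Let $|Y|\le n^{\alpha_0}$, and let $j\ge1$ be least with $|Y|\le y_jL$. Then $Y$ has a $\gamma$-cover by sets of size at most $yL$, with all weights at least $L^{-j}$ and volume at most $(3j)^{2j}\|Y\|$.*

*Proof.* Let $j_0=\lceil9/\gamma\rceil$ and $y=y_{j_0}$. Start with the cover $\{Y\}$ of weight $1$, which suffices if $j\le j_0$. Otherwise run rounds $i=j,j-1,\dots,j_0+1$. In round $i$, apply Lemma 3 to every member of size greater than $y_{i-1}L$, using $D=y_{i-1}$ and
$$\delta_i=\max\Bigl(i^{-2},\ \sqrt{6\log(2y_iL)/L}\Bigr).$$
Before round $i$ all members have size at most $y_iL$, so $\delta_i$ is admissible for those being split. After it, all members have size at most $y_{i-1}L$.

Minimality of $j$ gives $2^j\log2\le2\alpha_0L$, and in particular $j=O(\ln L)$. Therefore
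$$\sum_i\delta_i\le\frac1{j_0}+\sum_{i\le j}\sqrt{12\alpha_02^{i-j}}+j\sqrt{\frac{6\log(14L)}L}\le\frac\gamma9+12\sqrt{\alpha_0}+o(1).$$
This is at most $\gamma/3$ for small $\alpha_0$. Hence each $\delta_i<1$, and the result is a $\gamma$-cover. Round $i$ multiplies each weight by at least $1/L$ and the volume by at most $9i^2$. ∎

### B.2 Counting and describing cliques

Let $\bar e(A,A')$ count the pairs $(u,v)\in A\times A'$ of distinct non-adjacent vertices. Two cliques are *$\theta$-far* if $\bar e(A,A')>\theta L^2$. No clique is far from itself. By (F1),
$$\text{deleting at most }\gamma L\text{ vertices from each of two cliques lowers }\bar e\text{ by at most }4\gamma L^2.\tag{1}$$

**Lemma 5.** *For all $y\ge1$ and $\theta>0$ there is a constant $N$ such that a set $W$ of at most $yL$ vertices contains at most $N$ pairwise $\theta$-far cliques.*

*Proof.* Let $X$ be the adjacency matrix of the complement of $G[W]$. The squares of its eigenvalues sum to at most $y^2L^2$. Let $P$ be the orthogonal projection onto the span of the eigenvectors whose eigenvalues have absolute value at least $\theta L/8$. Its rank is at most $64y^2/\theta^2$.

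For cliques $A,A'\subseteq W$ put $x=\mathbf 1_{A'}-\mathbf 1_A$, so that $\|x\|_2\le2\sqrt L$. Since $\mathbf 1_A^{T}X\mathbf 1_A=0$,
$$\bar e(A,A')=\mathbf 1_A^{T}Xx\le\sqrt{2L}\,\bigl(yL\|Px\|_2+\theta L^{3/2}/4\bigr).$$
Thus $\theta$-far cliques satisfy $\|Px\|_2>\theta\sqrt L/(4y)$. The points $P\mathbf 1_A/\sqrt L$ lie in a ball of radius $\sqrt2$ in bounded dimension, so only boundedly many can be separated in this way. ∎

**Lemma 6.** *Let $0<\theta<1$ and $0<\gamma\le\theta/8$. There is $\alpha>0$ such that the following hold whenever $L/2\le|Y|\le n^\alpha$.*

*(a) $Y$ contains at most $|Y|L^{-2/3}$ pairwise $\theta$-far cliques.*

*(b) Every list of at most $|Y|L^{-1/2}$ cliques contained in $Y$ can be encoded at cost at most $\gamma L|Y|$, after deleting at most $\gamma L$ vertices from each clique. Decoding does not use $G$.*

*Proof.* For small $\alpha$, the value $\gamma/6$ is admissible for $Y$. Apply Lemma 3 with a $(\gamma/6)$-shadow $\Gamma$ and $D=\exp((\ln L)^3)$. Then apply Lemma 4, with parameter $\gamma/2$, to every member. This yields a $\gamma$-cover of $Y$ by sets of size at most $yL$, where $y$ depends only on $\gamma$. We estimate its two parts.

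For a member $\Gamma[z]$, which has size at most $DL$, Lemma 4 has $j=O(\ln\ln L)$. Hence $(3j)^{2j}=L^{o(1)}$, and this part has volume at most $L^{o(1)}\|Y\|$.

Let $\mathcal H$ be the cover obtained for $H$. If $H\ne\emptyset$, then $|Y|>DL$ and so $\|H\|\le7\|Y\|/D$. Here $j=O(\ln L)$, so both the volume of $\mathcal H$ and its number of members are at most
$$L^j(3j)^{2j}\|H\|\le\exp\bigl(O((\ln L)^2)\bigr)\,\|Y\|/D\le\|Y\|.$$
If $H=\emptyset$, then $\mathcal H=\{\emptyset\}$ and the bound $\|Y\|$ again holds.

(a) Take a family of pairwise $\theta$-far cliques in $Y$ and a member $W$ of the cover. By (1), the cliques with $|K\setminus W|\le\gamma L$ have pairwise $(\theta/2)$-far intersections with $W$. By Lemma 5 there are $O(1)$ of them. Summing over $W$ with weights bounds the size of the family by a constant times the volume. This is at most $L^{o(1)}\|Y\|\le|Y|L^{-2/3}$.

(b) First list the generators of $\Gamma$ and the members of $\mathcal H$. By Lemma 2(b) and the bound on $\mathcal H$, this uses $O(|Y|)$ symbols, with a constant depending only on $\gamma$. As $\lambda(Y)\le2\alpha L$, the cost is at most $\gamma L|Y|/2$ for small $\alpha$. The generators determine all the sets $\Gamma[z]$.

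Each clique on the list has at most $\gamma L$ vertices outside some set $W$ that is either a member of $\mathcal H$ or a set $\Gamma[z]$ with $z\notin H$. Name $W$, and list the intersection by positions within $W$. Since $|W|\le DL$, this costs $O(L(\ln L)^3)$ per clique, and $o(L|Y|)$ for the whole list. ∎

### B.3 Trimming

Let $q,\zeta,k$ be as in Theorem 2. We may assume $k\le2L$, since otherwise there is no $k$-certificate. Choose $\varepsilon\in(0,1/2)$ and then $\sigma\in(0,\varepsilon]$ so that
$$(1-\varepsilon)\bigl(1+\zeta/2-3q\varepsilon/2\bigr)>1+(q+2)\varepsilon,\tag{2}$$
$$\log\sum_{i\le2\sigma L}\binom{\lfloor2L\rfloor}{i}\le\varepsilon L/2.\tag{3}$$
Put $\delta=\sigma/30$ and $h=k+\lceil\sigma L\rceil\le3L$. For large $n$ we have $k\ge(1-\sigma/10)L$. The next lemma fixes a further constant $\theta\in(0,1)$.

**Definition 6 (Cluster).** A *near-clique* is a set of exactly $h$ vertices with at most $\theta L^2$ non-edges. Two near-cliques are *linked* if they share at least $k-3\delta L$ vertices. A *cluster* is a connected component of this relation.

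**Lemma 7.** *If $\theta$ is small enough in terms of $p$ and $\sigma$, then every cluster $\mathcal C$ has a set $B_{\mathcal C}$ of at most $32L/\sigma$ vertices such that $|Q\setminus B_{\mathcal C}|\le\delta L$ for all $Q\in\mathcal C$.*

*Proof.* Start with $B=Q_0$ for some $Q_0\in\mathcal C$. Suppose that some member has more than $\delta L$ vertices outside $B$. Follow links from $Q_0$ to it, and let $Q$ be the first member on the way with $x=|Q\setminus B|>\delta L$. Its predecessor has at most $\delta L$ vertices outside $B$, so $|Q\cap B|\ge k-4\delta L$. The number of pairs in $Q$ with an end outside $B$ is therefore
$$\frac{x\,(h+|Q\cap B|-1)}2\ge\frac{x\,(2k+\sigma L-4\delta L-1)}2\ge x(1+\sigma/4)L.$$
All but at most $\theta L^2$ of these pairs are edges. Add $Q$ to $B$ and repeat.

After $m$ additions, put $u=|B|-h\ge m\delta L$. The union of the added graphs $G[Q]$ has at least $u(1+\sigma/4)L-m\theta L^2$ edges. Describe this union by listing each $Q$ together with the index of its set of non-edges among all sets of at most $\theta L^2$ pairs. While $|B|\le L^2$, the cost per near-clique is $(f(\theta)+o(1))L^2$, where $f(\theta)\to0$ as $\theta\to0$. Choose $\theta$ so that this is at most $(\sigma\delta/8-\theta)L^2$.

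Lemma 1 now gives $u(1+\sigma/8)L\le L(u+h+5)$, whence $|B|\le32L/\sigma$. Each addition brings at most $3L$ vertices, so the condition $|B|\le L^2$ persists until the process stops. ∎

For each cluster $\mathcal C$, fix $B_{\mathcal C}$ and a $\delta$-shadow $\Gamma_{\mathcal C}$ of it. This shadow has at most $r=\lceil(32/(\sigma\delta))^2\rceil$ generators, since each generator adds at least $\delta^2L^2$ edges.

All near-cliques containing a given $k$-clique $K$ are linked to each other. If there are any, they determine *the cluster of $K$*.

**Definition 7 (Trimmed clique).** If the $k$-clique $K$ has cluster $\mathcal C$, let
$$\tilde K=\{z\in K\cap B_{\mathcal C}:\ |(K\cap B_{\mathcal C})\setminus\Gamma_{\mathcal C}[z]|\le\delta L\}.$$
If $K$ has no cluster, let $\tilde K=K$.

By Lemmas 7 and 2(a), $|\tilde K|\ge k-3\delta L$.

**Lemma 8.** *Let $K$ and $M$ be $k$-cliques such that $\tilde K$ and $\tilde M$ are not $\theta$-far. Then $|\tilde K\cup\tilde M|<h$, or both cliques have a cluster and the two clusters coincide.*

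*Proof.* Suppose that $U=\tilde K\cup\tilde M$ has at least $h$ vertices. It has at most $\bar e(\tilde K,\tilde M)\le\theta L^2$ non-edges, so all its $h$-subsets are near-cliques. Exchanging one vertex at a time shows that they lie in a single cluster $\mathcal C$.

One of them, say $Q$, contains $\tilde K$. If $K$ had no cluster, we would have $K=\tilde K\subseteq Q$, a contradiction. So $K$ lies in a near-clique, which shares $\tilde K$ with $Q$ and is therefore linked to $Q$. Hence $K$ has cluster $\mathcal C$, and by symmetry so does $M$. ∎

### B.4 Blocked vertices

Put $\gamma=\min(\theta/16,\delta/r)$. Take $\alpha$ from Lemma 6 for the parameters $\theta/2$ and $\gamma$, and decrease it so that $4(r+3)\alpha\le\varepsilon$.

**Definition 8 (Blocked vertex).** A $k$-clique $K$ is *relevant* to $Y$ if $|\tilde K\setminus Y|\le\gamma L$. A vertex $z\in Y$ is *blocked in $Y$* if there are relevant cliques $K_1,\dots,K_q$ such that the sets $\tilde K_i\cap Y$ all contain $z$ and are otherwise pairwise disjoint.

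**Proposition 1.** *Every set $Y$ with $|Y|\le n^\alpha$ has at least $\varepsilon|Y|$ vertices that are not blocked in $Y$.*

*Proof.* If $|Y|<L/2$, no clique is relevant and no vertex is blocked. Assume that $|Y|\ge L/2$.

Choose a maximal family $\mathcal M$ of relevant cliques whose sets $\tilde M\cap Y$ are pairwise $(\theta/2)$-far. We form a list of cliques contained in $Y$. For each $M\in\mathcal M$ it contains $\tilde M\cap Y$. If $M$ has a cluster $\mathcal C$, it also contains $R\cap Y$ for each generator $R$ of $\Gamma_{\mathcal C}$.

By Lemma 6(a), the list has at most $(r+1)|Y|L^{-2/3}\le|Y|L^{-1/2}$ entries. By Lemma 6(b), we can shrink each entry $T$ to a set $T^\circ$, losing at most $\gamma L$ vertices, and encode the resulting list at cost at most $\gamma L|Y|$.

*Claim.* Let $K$ be relevant and $z\in\tilde K\cap Y$. Then $G[Y]$ contains a star centered at $z$, with at least $k-3\sigma L$ leaves in $\tilde K$, that can be specified from the encoded list at cost at most $\varepsilon L$.

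By maximality of $\mathcal M$ and (1), there is $M\in\mathcal M$ such that $\tilde K$ and $\tilde M$ are not $\theta$-far. Lemma 8 leaves two cases.

*Case $|\tilde K\cup\tilde M|<h$.* Both $\tilde K\setminus\tilde M$ and $\tilde M\setminus\tilde K$ have at most $h-(k-3\delta L)\le2\sigma L$ vertices. Let $A=\tilde K\cap(\tilde M\cap Y)^\circ$. Then $|\tilde K\setminus A|\le2\sigma L+2\gamma L$. The set $A$ is specified by one list entry and a set of at most $2\sigma L$ omitted positions.

*Case $K$ and $M$ have the same cluster $\mathcal C$.* Let $A$ be the union of the sets $(R\cap Y)^\circ$ over the generators $R$ of $\Gamma_{\mathcal C}$ that contain $z$. By Definition 7 and relevance, $|\tilde K\setminus A|\le\delta L+1+(r+1)\gamma L$. The set $A$ is specified by at most $r$ list entries.

In both cases $z$ is adjacent to every vertex of $A\setminus\{z\}$, and at least $k-3\sigma L$ of these vertices lie in $\tilde K$. Naming $z$, the case and the list entries costs at most $(r+3)\lambda(Y)\le\varepsilon L/2$, including rounding. By (3), the omitted positions cost at most a further $\varepsilon L/2$. This proves the claim.

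Now suppose that more than $(1-\varepsilon)|Y|$ vertices are blocked. For each of them, take the $q$ stars that the claim provides for its $q$ cliques. Let $\Sigma$ be the graph on $Y$ formed by all these stars. Every blocked vertex has degree at least $q(k-3\sigma L)$ in $\Sigma$, so
$$e(\Sigma)\ge(1-\varepsilon)\bigl(1+\zeta/2-3q\varepsilon/2\bigr)L|Y|.$$
On the other hand, the encoded list followed by the specifications of the stars describes $\Sigma$. By Lemma 1,
$$e(\Sigma)\le L(|Y|+5)+\gamma L|Y|+q\varepsilon L|Y|\le\bigl(1+(q+2)\varepsilon\bigr)L|Y|.$$
These two bounds contradict (2). ∎

### B.5 Proof of Theorem 2

Let $\beta=\alpha\gamma/4$. Suppose that a $k$-certificate has $|S|\le n^{\beta L}$ and a refutation of length less than $\exp(n^\beta)$. Replace each clique in $S$ by one of its $k$-subsets. The same sequence of clauses is still a refutation.

**Restriction.** Select each vertex independently with probability $\rho=n^{-\alpha/2}$, and give every selected vertex a uniformly random color. Call a clause *wide* if it mentions at least $\varepsilon n^\alpha/2$ vertices.

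The probability that some clique in $S$ has more than $\gamma L$ selected vertices is at most
$$n^{\beta L}\,2^{2L}\rho^{\gamma L}=o(1).$$
The probability that some wide clause of the refutation has no literal made true is at most
$$\exp(n^\beta)\,(1-\rho/q)^{\varepsilon n^\alpha/2}=o(1).$$
Fix a partial coloring $\pi$ that avoids both events. Let $V_0$ be the set of unselected vertices, and write $K^-=\tilde K\cap V_0$ for $(K,c)\in S$. Each $K^-$ is nonempty.

**Measure.** For $Y\subseteq V_0$, call a coloring *$Y$-proper* if it extends $\pi$ and there is no $(K,c)\in S$ such that $K^-\subseteq Y$ and all of $K^-$ has color $c$. For a clause $E$, let $\mu(E)$ be the least size of a set $Y\subseteq V_0$ such that every $Y$-proper coloring satisfies $E$. This measure has the following properties.

- A clause true in all colorings has measure $0$, and so does every wide clause of the refutation.
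- A clause containing the nogood of $(K,c)\in S$ has measure at most $k$, as witnessed by $Y=K^-$.
- If $E$ follows from $E_1$ and $E_2$, then $\mu(E)\le\mu(E_1)+\mu(E_2)$, by taking the union of the witnesses.
- The empty clause has positive measure, since every extension of $\pi$ is $\emptyset$-proper.

*Claim.* If $\mu(E)\le n^\alpha$, then $E$ mentions at least $\varepsilon\mu(E)$ vertices.

Let $Y$ be a smallest witness for $E$, and let $z\in Y$ be a vertex that $E$ does not mention. By minimality, some $(Y\setminus\{z\})$-proper coloring $\chi$ falsifies $E$.

Fix a color $c$ and recolor $z$ with $c$. The new coloring still extends $\pi$ and falsifies $E$, so it is not $Y$-proper. The offending set $K_c^-\subseteq Y$ must contain $z$, because $\chi$ is $(Y\setminus\{z\})$-proper. Hence $\chi$ gives color $c$ to all of $K_c^-\setminus\{z\}$.

The $q$ sets $K_c^-\setminus\{z\}$ are therefore pairwise disjoint. Moreover $\tilde K_c\cap Y=K_c^-$, and $K_c$ is relevant to $Y$ by the choice of $\pi$. So $z$ is blocked in $Y$. Thus $E$ mentions every vertex of $Y$ that is not blocked, and Proposition 1 proves the claim.

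By the claim, the empty clause has measure greater than $n^\alpha$. Let $E$ be the first clause of the refutation with $\mu(E)>n^\alpha/2$. Since $k<n^\alpha/2$, it is derived from two earlier clauses, and so $\mu(E)\le n^\alpha$. By the claim, $E$ is wide. But wide clauses of the refutation have measure $0$, a contradiction. ∎
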